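# A Square-Root Law for Label-Free Coordination in Linear Team Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many rounds a team needs to settle on one of several optimal joint actions. The $N$ players are numbered, know the game and observe past actions, but share no labels for the actions. Our main result concerns *linear games*: each action set is an affine space of dimension at most $d$ over a finite field, known up to a change of coordinates, and the optimal joint actions form an affine subspace. We give a protocol that always coordinates within $2\sqrt d+3$ rounds, however large the team. If the field has at least $\min\{N,\sqrt d\}$ elements, the best worst-case expected time is $\Theta(\min\{N,\sqrt d\})$, even with cheap talk. For protocols that recall only the last joint action, the worst case over all team sizes is $\Theta(d)$ in linear games and $\Theta(\log n)$ in arbitrary games with $n$ individual actions in total. The upper bounds apply state by state in team Markov games.

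---

Knowing the optimal $Q$-function of a team Markov game is not enough to play it well. When several joint actions are optimal, the players must also select the same one.

Wang and Sandholm [15] introduced *biased adaptive play* (BAP), a variant of Young's adaptive play [16], to make this selection from the history of play. Melo and Ribeiro [11] combined BAP with $Q$-learning in their CQL algorithm, with the aim of obtaining coordination from interaction alone. They asked how compact representations of the state space affect this process, and later treated infinite state-spaces [12]. These guarantees are asymptotic, and BAP can need a time exponential in the number of players (Section 4).

Crawford and Haller [5] made "from interaction alone" precise: strategies may not depend on the names of the actions. Blume [2] allowed a partial language, described by a group of relabelings, and the same idea underlies zero-shot coordination [7, 14]. Kuusisto and Rönnholm [10] determined the worst-case expected coordination time of two-player win-lose games, which is below 3 for any number of actions. Larger teams are considered in [3, 6, 9], but we know of no tight bounds on how their coordination time grows with the action sets.

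In this paper, we determine this growth for games with a compact linear description. Two simple protocols are available there. The players can commit one at a time, which takes $N$ rounds, or build a common coordinate system, which takes about $d$ rounds. We show that a large team can coordinate in about the *square root* of the time needed to build that coordinate system, and in general no faster. We also show that the saving needs memory. The table gives the best worst-case expected times, with the worst case taken over all team sizes.

| | Recall one | Unbounded recall |
|---|---|---|
| Linear games of dimension $d$, field size $\ge\sqrt d$ | $\Theta(d)$ | $\Theta(\sqrt d)$ |
| All games with $n$ actions in total | $\Theta(\log n)$ | $\Omega\big(\sqrt{\log n/\log\log n}\big)$ and $O(\log n)$ |

We do not close the gap in the last entry.

Section 1 describes the model. Section 2 proves the square-root law, and Section 3 treats protocols with recall one. Section 4 gives an example and the consequences for Markov games, and Section 5 discusses the scope of the results.

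## 1 Team Markov games and label-free coordination

### 1.1 Team Markov games

Consider a finite team Markov game $(N,\mathcal X,(\mathcal A^k),\mathsf P,r,\gamma)$ with players $1,\dots,N$, a common reward and $\gamma<1$. We allow the action sets to depend on the state. Let $V^*$ and $Q^*$ be the optimal value functions and let $D(x)=\arg\max_aQ^*(x,a)$. Telescoping the Bellman equation gives, for every strategy profile $\sigma$,

$$V^*(x)-V^\sigma(x)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\big(V^*(X_t)-Q^*(X_t,A_t)\big)\,\Big|\,X_0=x\Big].\tag{1.1}$$

The team therefore loses only at *miscoordinated* steps, those with $A_t\notin D(X_t)$.

As in [11, 15], we treat one state at a time, through the virtual game that pays 1 on $D(x)$ and 0 elsewhere. Until Section 4, a *game* is a nonempty set $D\subseteq\mathcal A^1\times\dots\times\mathcal A^N$, played in rounds $t=1,2,\dots$. Each joint action $A_t$ is observed by everyone. The *coordination time* is $T=\min\{t:A_t\in D\}$. From then on the players can repeat $A_T$. We write $n=\sum_k|\mathcal A^k|$.

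For a set $I$ of players, a partial joint action $a^I=(a^k)_{k\in I}$ is *consistent* if it extends to an element of $D$. The *feasible set* of player $k$ is then

$$F^k(a^I)=\{c^k:\ c\in D,\ c^I=a^I\}.$$

### 1.2 Label-free protocols

A *protocol* assigns a distribution $\sigma^k(\cdot\mid D,H)$ on $\mathcal A^k$ to each game $D$, history $H$ and player $k$. Given the history, the players draw their actions independently. A *relabeling* is a tuple $g=(g^1,\dots,g^N)$ of bijections, where $g^k$ renames the actions of player $k$. The protocol is *label-free* if

$$\sigma^k(g^ka^k\mid gD,gH)=\sigma^k(a^k\mid D,H)\tag{1.2}$$

for every relabeling. This is the requirement of [5, 10], except that we keep the numbering of the players, as in [11]. Our lower bounds therefore also hold in their model. A protocol has *recall one* if it depends on past actions only through the last joint action.

A *symmetry* of $D$ is a relabeling that maps each action set to itself and satisfies $gD=D$. Our lower bounds use only the following consequence of (1.2).

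> **(S)** Given the past, the actions of the next round are independent. The distribution of player $k$ is invariant under $g^k$, for every symmetry $g$ that fixes all past joint actions. With recall one, it suffices that $g$ fix the last joint action.

We may add *cheap talk* to the history, in the form of public messages and random signals on which relabelings do not act. Property (S) still holds, with the messages included in the past. All our lower bounds thus allow unlimited cheap talk. Our upper bounds use none.

### 1.3 Linear games

Let $\mathbb K$ be a field with $q<\infty$ elements.

**Linear game.** A game is *linear of dimension $d$* over $\mathbb K$ if each $\mathcal A^k$ is an affine space over $\mathbb K$ of dimension at most $d$, and $D$ is an affine subspace of their product.

In a linear game the players know the affine structure of the action sets, but share neither an origin nor a basis. Accordingly, we impose (1.2) and (S) only for affine relabelings. Games that ask the players to match one another, or to satisfy a system of parity constraints, are linear. For $d\ge1$, let

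$$\tau_{\mathbb K}(N,d)=\inf_\sigma\ \sup_D\ \mathbb E[T],$$

where $\sigma$ ranges over label-free protocols and $D$ over $N$-player linear games of dimension $d$.

### 1.4 Two simple protocols

In the *sequential protocol*, player $k$ draws a uniform action from $F^k(a^{\{1,\dots,k-1\}})$ in round $k$ and keeps it. This gives $T\le N$ in every game.

In the *dictionary protocol* for linear games, each player spends $d+1$ rounds playing a random affine basis of its action set. The history then defines common coordinates, and the team plays the lexicographically first element of $D$. This gives $T\le d+2$.

## 2 The square-root law

### 2.1 Coordinating in batches

Let $D$ be a linear game with direction space $C$. For a set $I$ of players, define

$$W^k(I)=\{c^k:\ c\in C,\ c^i=0\text{ for all }i\in I\}.$$

For every consistent $a^I$, the set $F^k(a^I)$ is an affine subspace with direction space $W^k(I)$. These directions depend on who has committed, but not on the actions chosen. Each player can therefore exhibit in advance the directions along which its action will need correcting, and all players can do so at once.

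Figure 1 gives the protocol, which has an integer parameter $b\ge0$. The division into batches is in the spirit of parallel search and sampling [1, 8].

---

**Planning** (no play):

1. Set $I_0=\emptyset$. For $i=1,2,\dots$, until all players are included:
   - set $J=I_{i-1}$;
   - for each $k\notin I_{i-1}$ in increasing order, if $\dim W^k(I_{i-1})-\dim W^k(J)\le b$, set $J_k=J$ and $U^k=W^k(I_{i-1})$, and then add $k$ to $J$;
   - set $I_i=J$. Batch $i$ is $I_i\setminus I_{i-1}$.

**Showing directions** ($b+1$ rounds, every player $k$):

2. Play a uniform action $o^k$ and set $L^k=\{0\}$.
3. Repeat $b$ times: draw $v$ uniformly from $U^k\setminus(W^k(J_k)+L^k)$, taking $v=0$ if this set is empty. Play $o^k+v$ and replace $L^k$ by $L^k+\mathbb Kv$.

**Committing** (one round for each batch $i$):

4. Every player $k$ plays a uniform action $y^k\in F^k(a^{I_{i-1}})$.
5. For each $k$ in batch $i$, in increasing order, define $a^k$ as the point of $(y^k+L^k)\cap F^k(a^{J_k})$.

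**Afterwards:** play $a=(a^1,\dots,a^N)$.

*Figure 1: The batch protocol.*

---

**Theorem 2.1.** *The batch protocol is label-free. With $b=\lceil\sqrt d\rceil-1$, it achieves $T\le2\sqrt d+3$ with certainty in every linear game of dimension $d\ge1$.*

**Proof** Every step is defined in terms of $D$, the affine structure, the numbering and the observed actions. The protocol is therefore label-free, and everyone can compute each $L^k$ and $a^k$.

The subspace $W^k(J_k)$ has codimension at most $b$ in $U^k$. Hence, after step 3,

$$U^k=W^k(J_k)\oplus L^k.\tag{2.1}$$

Let $k$ belong to batch $i$. The set $J_k$ consists of $I_{i-1}$ and the earlier members of the batch, and we may assume inductively that $a^{J_k}$ is consistent. Both $y^k+L^k$ and $F^k(a^{J_k})$ lie in $F^k(a^{I_{i-1}})$, whose direction space is $U^k$. By (2.1) they meet in exactly one point, and adding this point to $a^{J_k}$ preserves consistency. Thus $a\in D$.

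If player $k$ is passed over when batch $i$ is formed, then

$$\dim W^k(I_i)\le\dim W^k(I_{i-1})-(b+1).$$

This happens at most $d/(b+1)$ times, so there are at most $d/(b+1)+1$ batches. Counting the round in which $a$ is first played,

$$T\le(b+1)+\frac d{b+1}+2\le2\sqrt d+3.\qquad\square$$

### 2.2 The polynomial game

We now construct a game of dimension $O(N^2)$ in which the sequential protocol is optimal up to a factor of two. It is built from nested Reed–Solomon codes [13]. Linear constraints are also the source of indistinguishability in the construction of Cai, Fürer and Immerman [4].

Let $2\le N\le q$ and fix distinct $z_1,\dots,z_N\in\mathbb K$. Let $E=\mathbb K^\ell$ with $\ell=2N+2$. An action of player $k$ is a tuple

$$a^k=(a^k_0,\dots,a^k_{N-2})\in E^{N-1},$$

whose entries we call *levels*. A joint action lies in $D$ if, for every level $j$, some polynomial $P_j$ of degree at most $j$ with coefficients in $E$ satisfies $a^k_j=P_j(z_k)$ for all $k$. This game is linear of dimension $(N-1)\ell<2N^2$.

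For $0\le j\le N-1$, define the *feature vector*

$$\phi_j(k,a^k)=\Big(\big(z_k^r\big)_{0\le r\le j},\ \big(z_k^r\,a^k_h\big)_{0\le h<j,\ 0\le r\le j-h}\Big).$$

It depends only on the levels below $j$, and its first entry is 1. If $a\in D$, each of its entries is a polynomial in $z_k$ of degree at most $j$.

**Lemma 2.2.** *Let $j\le N-2$ and let $M$ be a linear map from the space of feature vectors $\phi_j$ to $E$. The relabeling that replaces each $a^k_j$ by $a^k_j+M\phi_j(k,a^k)$, and keeps the other levels, is an affine symmetry of $D$.*

**Proof** The added term is an affine function of the lower levels, so the map is an affine bijection of each action set. On $D$ it adds a polynomial of degree at most $j$ to $P_j$. $\square$

The next definitions measure the progress of the team. A *move* $p=(k,s)$ is the action of player $k$ in round $s$. We write $z(p)=z_k$, and $a_j(p)$ and $\phi_j(p)$ for its levels and features. Let $\lambda$ assign a coefficient $\lambda_p\in\mathbb K$ to each of the $Nt$ moves made up to time $t$.

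- $\lambda$ is a *$j$-relation* if $\sum_p\lambda_p\phi_j(p)=0$. These form a vector space $R_j(t)$. Extending by zeros, we regard $R_j(t)$ as a subspace of $R_j(t+1)$.
- The *residue* of $\lambda$ is $\delta_j(\lambda)=\sum_p\lambda_pa_j(p)\in E$. We put $\rho_j(t)=\dim\delta_j(R_j(t))$.
- A *$j$-check* is a $j$-relation with $\delta_j(\lambda)=0$.
- $\lambda$ is *balanced* if $\sum_s\lambda_{(k,s)}=0$ for every player $k$.
- Level $j$ is *clean* at time $t$ if every $j$-check on the first $t$ rounds is balanced.

A player can produce balanced checks alone, for instance by repeating an action. We shall see that coordination requires an unbalanced one.

**Lemma 2.3.** *Let $0\le j\le N-2$.*

1. *If $\lambda$ is a $(j+1)$-relation and $c\in\mathbb K$, then $\lambda$ and $\big((z(p)-c)\lambda_p\big)_p$ are $j$-checks. In particular, every level above a clean level is clean.*
2. *$\rho_j(t)$ is nondecreasing in $t$, and $\sum_{h=0}^{N-2}\rho_h(t)\le Nt$.*
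3. *If level $j$ is clean at time $t$, then $T>t$.*

**Proof** Every entry of $\phi_j$, $z\phi_j$, $a_j$ and $za_j$ is an entry of $\phi_{j+1}$. This proves part 1.

Monotonicity follows from $R_j(t)\subseteq R_j(t+1)$. By part 1, $R_{h+1}(t)$ lies in the kernel of $\delta_h$ on $R_h(t)$, so $\rho_h(t)\le\dim R_h(t)-\dim R_{h+1}(t)$. The sum of these bounds is at most $\dim R_0(t)\le Nt$.

For part 3, suppose that $A_s\in D$ with $s\le t$. The $N$ vectors $(1,z_k,\dots,z_k^{N-2})$ satisfy a nontrivial linear dependence. Place its coefficients on the moves of round $s$. They annihilate all polynomials of degree at most $N-2$, so they form a $j$-check, and this check is unbalanced. $\square$

The main step shows that one round gains only one level, unless the team has accumulated many residues there.

**Lemma 2.4.** *Fix a label-free protocol, the past before round $t+1$, and a level $j\le N-2$. Suppose that $t=0$, or that $j\ge1$ and level $j-1$ is clean at time $t$. Then level $j$ is clean at time $t+1$ with conditional probability at least $1-q^{\rho_j(t)+N-\ell}$.*

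**Proof** Let $Z$ be the span of the vectors $\phi_j(p)$ over the moves of the first $t$ rounds. Call the new move $p_k=(k,t+1)$ *spanned* if $\phi_j(p_k)\in Z$, and *fresh* otherwise. Condition on the levels below $j$ of all new moves. This determines $R_j(t+1)$ and the set of fresh moves. Let $f$ be their number, and let $R^0\subseteq R_j(t+1)$ consist of the relations that vanish on them.

*Every element of $R^0$ is balanced.* If $t=0$, all moves are fresh and $R^0=\{0\}$. Suppose that $t\ge1$. For each spanned move $p_k$, choose a $j$-relation $\lambda^k$ with coefficient 1 on $p_k$ and 0 on the other new moves. Then

$$R^0=R_j(t)+\operatorname{span}\{\lambda^k:\ p_k\text{ spanned}\}.\tag{2.2}$$

Elements of $R_j(t)$ are $(j-1)$-checks, so they are balanced. By Lemma 2.3, the vector $\big((z(p)-z_k)\lambda^k_p\big)_p$ is also a $(j-1)$-check. It vanishes on $p_k$, so it involves only the first $t$ rounds and is balanced. That is,

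$$(z_i-z_k)\sum_s\lambda^k_{(i,s)}=0\qquad\text{for every player }i.$$

Hence the coefficients of $\lambda^k$ sum to zero for each player $i\ne k$. Their overall sum is zero, because the first feature is 1, so they also sum to zero for player $k$. The claim follows from (2.2).

*With high probability, every $j$-check lies in $R^0$.* If $M$ vanishes on $Z$, the symmetry of Lemma 2.2 fixes all past joint actions and preserves the levels below $j$. For a fresh move $p_k$, such an $M$ can give $M\phi_j(p_k)$ any value in $E$. By (S), the vectors $a_j(p_k)$ of the fresh moves are therefore independent and uniform on $E$. This remains true after we condition on level $j$ of the spanned moves.

The space $\delta_j(R^0)$ is now fixed, and by (2.2) its dimension is at most $\rho_j(t)+N-f$. Choose a complement $R^1$ of $R^0$ in $R_j(t+1)$. Its dimension is at most $f$. Each nonzero $\nu\in R^1$ involves a fresh move, so $\delta_j(\nu)$ is uniform on $E$. A $j$-check outside $R^0$ exists only if $\delta_j(\nu)\in\delta_j(R^0)$ for some such $\nu$. By the union bound, this has probability at most

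$$q^f\cdot q^{\rho_j(t)+N-f-\ell}=q^{\rho_j(t)+N-\ell}.\qquad\square$$

**Theorem 2.5.** *In the polynomial game, every label-free protocol satisfies*

$$\mathbb P\big[T>\lfloor N/2\rfloor\big]\ge1-\frac1{2N},\qquad\mathbb E[T]\ge\frac{2N+1}4.$$

**Proof** Call level $j$ *heavy* at time $t$ if $\rho_j(t)>N$. By Lemma 2.3, heavy levels stay heavy, and at most $t$ levels are heavy at time $t$.

Set $j_1=0$. For $1\le t<\lfloor N/2\rfloor$, let $j_{t+1}$ be the lowest level above $j_t$ that is not heavy at time $t$. To see that it exists, note that every level up to $j_t$ is either heavy at time $t$ or one of $j_1,\dots,j_t$. At most $2t$ levels are of these two kinds, and there are $N-1\ge2t+1$ levels.

The level $j_{t+1}$ is determined by the first $t$ rounds. If $j_t$ is clean at time $t$, then so is $j_{t+1}-1$. By Lemma 2.4, level $j_{t+1}$ is then clean at time $t+1$, except with probability $q^{2N-\ell}\le N^{-2}$. The same bound holds for $j_1$ at time 1. Summing over $\lfloor N/2\rfloor$ rounds and applying part 3 of Lemma 2.3 gives the first claim. It follows that $\mathbb E[T]\ge1+\lfloor N/2\rfloor-\frac14$, which gives the second. $\square$

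### 2.3 The optimal coordination time

**Theorem 2.6 (square-root law).** *If $|\mathbb K|\ge\min\{N,\sqrt d\}$, then, with or without cheap talk,*

$$\tfrac14\min\{N,\sqrt d\}\ \le\ \tau_{\mathbb K}(N,d)\ \le\ \min\{N,\ 2\sqrt d+3\}.$$

*Over every finite field the upper bound holds, and $\tau_{\mathbb K}(N,d)=\Omega\big(\min\{N,\sqrt{d/\log d}\}\big)$ for $d\ge2$, with an absolute constant.*

**Proof** The upper bound follows from the sequential protocol and Theorem 2.1.

Let $N_0=\min\{N,\lfloor\sqrt{d/2}\rfloor\}$. If $N_0\le1$, then $\min\{N,\sqrt d\}<4$ and the lower bound follows from $T\ge1$. Otherwise, let $N_0$ players play the polynomial game, and give each remaining player a single action. The dimension is below $2N_0^2\le d$. Since $2N_0+1\ge\min\{N,\sqrt d\}$, Theorem 2.5 gives the lower bound.

For an arbitrary field, take the largest $N_0\le N$ with $2N_0^2\lceil\log_2N_0\rceil\le d$. The case $N_0=1$ is again trivial. Otherwise, build the polynomial game over the extension of $\mathbb K$ of degree $\lceil\log_2N_0\rceil$. Viewed over $\mathbb K$, it is linear of dimension $d$, and the symmetries of Lemma 2.2 are still affine. Theorem 2.5 therefore applies. $\square$

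## 3 Protocols with recall one

The batch protocol reuses directions shown many rounds earlier. We now determine what is possible when the players remember only the last joint action. Here we obtain tight bounds for arbitrary games as well.

### 3.1 Keeping the best precedent

Given a joint action $x$ and a set $I$ such that $x^I$ is consistent, define the cost

$$c(x,I)=\sum_{k\notin I}|F^k(x^I)|.$$

After observing $x$, the *precedent rule* selects the set $I$ of least cost, breaking ties by a fixed order on sets of players. Each player $k$ then draws uniformly from $F^k(x^I)$, so the members of $I$ repeat their actions. In the first round, $I=\emptyset$.

The rule is label-free and stationary, and it repeats any $x\in D$. The idea of using observed play to discard optimal joint actions appears in Boutilier [3].

**Theorem 3.1.** *In every game, and from every initial history, the precedent rule satisfies*

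$$\mathbb P[A_t\notin D]\le n\,4^{-t},\qquad\mathbb E[T]\le\tfrac12\log_2n+\tfrac43.$$

*In a linear game of dimension $d$, the same rule with cost $\max_{k\notin I}\big(1+\dim F^k(x^I)\big)$, where an empty maximum is 0, achieves $T\le d+1$.*

**Proof** Let $\Phi_t$ be the least cost after round $t$, and $\Phi_0$ the cost of the set used in the first round. These are integers between 0 and $n$. For $t\ge1$, we have $\Phi_t=0$ exactly when $A_t\in D$.

Let $I$ be the set selected after round $t$, and let $y=A_{t+1}$. Start with $J=I$, scan the other players in increasing order, and add $k$ to $J$ if $y^k\in F^k(y^J)$. The partial joint action $y^J$ stays consistent.

Let $f_k=|F^k(y^I)|$, and let $f'_k=|F^k(y^J)|$ at the moment $k$ is scanned. The latter set is a subset of the former and is determined by the players scanned earlier. Given their actions, $k$ is left out with probability $1-f'_k/f_k$, and it then contributes at most $f'_k$ to the final cost $c(y,J)$. Since $f'_k(1-f'_k/f_k)\le f_k/4$,

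$$\mathbb E[\Phi_{t+1}\mid\text{past}]\le\Phi_t/4.\tag{3.1}$$

Markov's inequality gives the first bound. For the second, write $\log_4n=u+\theta$ with $u$ an integer and $0\le\theta<1$. Then

$$\mathbb E[T]\le\sum_{t\ge0}\min\{1,n4^{-t}\}=u+1+\frac{4^\theta}3\le\log_4n+\frac43.$$

In a linear game, a player is left out only if its feasible set has become a proper affine subspace of the previous one. The modified cost starts at no more than $d+1$, and so falls by at least one per round until it reaches zero. $\square$

### 3.2 The tree game

Place $N=8^d$ players at the leaves of a complete 8-ary tree of height $d$. Each player chooses $a^k=(a^k_1,\dots,a^k_d)\in\mathbb K^d$. For an internal node $v$ of height $h(v)$, let

$$s_v(a)=\sum_{k\text{ below }v}a^k_{h(v)}.$$

The game is $D=\{a:\ s_v(a)=0\text{ for all internal }v\}$. We say that $v$ is *violated* by $a$ if $s_u(a)\ne0$ for some internal node $u$ in the subtree of $v$, possibly $v$ itself.

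**Lemma 3.2.** *Fix a label-free protocol with recall one and a node $v$ of height $t$. Suppose that $t=1$, or that two children of $v$ are violated by $A_{t-1}$. Then, given the past, $v$ is violated by $A_t$ with probability at least $1/2$.*

**Proof** Let $t=1$. Adding $\theta$ to the first coordinate of one player below $v$, and $-\theta$ to that of another, is a symmetry. By (S), $s_v(A_1)$ is uniform on $\mathbb K$.

Now let $t>1$ and $x=A_{t-1}$. Choose nodes $u_1,u_2$ in the subtrees of different children of $v$, with $c_i=s_{u_i}(x)\ne0$. For $\theta\in\mathbb K$, $i\in\{1,2\}$ and each player $k$ below $u_i$, replace $a^k_t$ by

$$a^k_t+(-1)^i\,\theta\,\big(a^k_{h(u_i)}-x^k_{h(u_i)}\big)/c_i.$$

This affine relabeling fixes $x$ and affects no sum other than $s_v$. On $D$ it changes $s_v$ by $\theta-\theta=0$, so it is a symmetry.

By (S), the distribution of each player is invariant under its own part of this map. By independence, the law of $A_t$ is then invariant when we apply the map only to the players below $u_1$. That operation preserves $s_{u_1}$, and it adds $\theta$ to $s_v$ whenever $s_{u_1}=0$. Hence $s_{u_1}(A_t)=s_v(A_t)=0$ has probability at most $1/q\le1/2$. $\square$

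**Theorem 3.3.** *In the tree game over any finite field, every label-free protocol with recall one satisfies $\mathbb P[T>d]\ge2/5$. Consequently, the best worst-case expected time with recall one lies*

1. *between $\frac25d$ and $d+1$ for linear games of dimension $d$, over all team sizes;*
2. *between $\frac1{10}\log_2n$ and $\frac12\log_2n+\frac43$ for games with at most $n$ actions in total.*

**Proof** We mark nodes of height $t$ in round $t$. A node is *eligible* if $t=1$ or if at least two of its children are marked. We mark only eligible nodes that are violated by $A_t$.

Given the past, different nodes of height $t$ are violated independently, since they involve disjoint sets of players. By Lemma 3.2 we can use auxiliary coins so that each eligible node is marked with conditional probability exactly $1/2$, independently of the others. Marks in disjoint subtrees are then independent, and the probability $p_t$ of marking a node of height $t$ satisfies

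$$p_1=\tfrac12,\qquad p_{t+1}=\tfrac12\,\mathbb P\big[\mathrm{Bin}(8,p_t)\ge2\big].$$

If $p_t\ge0.4$, then $p_{t+1}\ge\frac12(1-3.8\cdot0.6^7)>0.4$. So the root is marked with probability at least $2/5$. In that event some node is marked at every height, and none of $A_1,\dots,A_d$ lies in $D$.

Thus $\mathbb E[T]\ge1+\frac25d$. Over the field with two elements the game has $16^d$ actions in total, and $d=\lfloor\log_{16}n\rfloor$ gives the lower bound in part 2. (For $n<16$ it follows from $T\ge1$.) The upper bounds are those of Theorem 3.1. $\square$

**Corollary 3.4.** *For arbitrary games with at most $n\ge16$ actions in total, the best worst-case expected time with unbounded recall is $\Omega\big(\sqrt{\log n/\log\log n}\big)$ and $O(\log n)$.*

**Proof** Let $q$ be a power of two with $N\le q<2N$. The polynomial game has at most $N(2N)^{2N^2}$ actions in total, which is at most $n$ for some $N$ of order $\sqrt{\log n/\log\log n}$. Apply Theorems 2.5 and 3.1. $\square$

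## 4 An example and some consequences

We first compare these bounds with BAP. Suppose that $N\ge3$ players each have two actions and must all choose the same one. Run BAP as described in [11], with uniform random choices.

Until some round has at least $N-1$ players agreeing, no sample contains an element of $D$ and every action has estimated payoff zero. All players therefore keep drawing uniformly. Such a round occurs with probability $(2N+2)2^{-N}$, so

$$\mathbb E[T]\ge\frac{2^N}{2N+2}.$$

This game is linear with $d=1$, and the second rule of Theorem 3.1 solves it in two rounds.

We now return to Markov games. Each state is given its own history, made of the visits to that state, and $n$ bounds the total number of individual actions at any one state. Relabelings may act separately at each state.

**Corollary 4.1.** *Suppose that the players of a finite team Markov game know the sets $D(x)$.*

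1. *The precedent rule makes at most $|\mathcal X|\big(\frac12\log_2n+\frac13\big)$ miscoordinated steps in expectation, over the infinite horizon.*
2. *If every $D(x)$ is linear of dimension $d$, the batch protocol makes at most $|\mathcal X|(2\sqrt d+2)$ miscoordinated steps.*
3. *If $|\mathbb K|\ge\min\{N,\sqrt d\}$, there is a game as in part 2 in which every label-free protocol makes at least $|\mathcal X|\big(\frac14\min\{N,\sqrt d\}-1\big)$ such steps in expectation.*

**Proof** For parts 1 and 2, apply Theorems 3.1 and 2.1 to the visits to each state. If a state is visited only finitely often, its sequence of rounds is cut short, which adds no miscoordinated step.

For part 3, let the states be visited in a fixed cycle, each carrying a copy of the hard game of Theorem 2.6 with rewards 0 and 1. A symmetry of one copy, extended by the identity elsewhere, is a symmetry of the Markov game. Hence (S) holds for the visits to each state. $\square$

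No recurrence assumption is needed here. By (1.1), multiplying the bounds in parts 1 and 2 by $\max_{x,a}(V^*(x)-Q^*(x,a))$ bounds the loss in value.

The precedent rule can also take the place of BAP while the game is being learned. Fix a state $x$ that is visited infinitely often with probability one, and index its visits by $t$. At each visit, a player either explores or applies the rule to its own estimate of $D(x)$. The estimates and the decisions to explore are fixed before the rule makes its draws. Let $\beta_t$ be the probability that at visit $t$ some player explores or has a wrong estimate.

**Corollary 4.2.** *For $1\le s\le t$,*

$$\mathbb P[A_t\notin D(x)]\le n4^{-s}+\sum_{u=t-s+1}^t\beta_u.$$

*In particular, if $\beta_t\to0$, the probability of optimal play tends to one.*

**Proof** Compute $\Phi_u$ with the true set $D(x)$. Let $G_u$ be the event that there is no exploration and no wrong estimate at visits $t-s+1,\dots,u$. By (3.1),

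$$\mathbb E[\Phi_{u+1}\mathbf 1_{G_{u+1}}]\le\tfrac14\,\mathbb E[\Phi_u\mathbf 1_{G_u}].$$

Since $\Phi_{t-s}\le n$, the event $G_t\cap\{A_t\notin D(x)\}$ has probability at most $n4^{-s}$. A union bound for the complement of $G_t$ gives the inequality. For the last claim, let $t\to\infty$ and then $s\to\infty$. $\square$

## 5 Discussion

We close with three remarks and an open problem.

The first remark concerns communication. Cheap talk changes none of our tight bounds by more than a constant factor, because a message cannot single out one of two actions that are still symmetric. Memory of past actions does matter. On the tree game, recall one costs $\Omega(d)$ rounds, while the batch protocol needs $O(\sqrt d)$.

The second remark concerns large state-spaces. The lower bound in Corollary 4.1 uses separate labels at each state. If all states share the same affine action sets, one run of the dictionary protocol serves any number of states. Similarly, players who explore every action together have in effect labeled them. Our lower bounds describe players who know the game when they first meet, for example after separate training.

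The third remark is that we count rounds and not computation. The batch protocol needs only Gaussian elimination. The precedent rule, as stated, searches over all sets of players.

For arbitrary games with unbounded recall, Corollary 3.4 leaves a roughly quadratic gap. The batch protocol relies on the fact that a direction shown at one action can be reused at another, and this can fail without affine structure. Whether a square-root law holds for all team games remains open.
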